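\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{df}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Order-Optimal Detection Times for Fast-Sampled\\
Dynamic Watermarking with Delayed Input Visibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic Watermarking exposes forged measurements by looking for the trace of a private excitation. For linear time-varying (LTV) systems whose input needs $\kappa$ steps to reach the sensors, Porter et al.\ correlate the residual with the watermark at lag $\kappa$ and account for $\ell$ lags of residual auto-correlation. Their guarantee is asymptotic. It leaves open what the delay costs and whether another test could avoid that cost.

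This paper answers both questions, up to constants, for stable Gaussian loops with smoothly varying coefficients, a short sampling period $h$, and a first nonzero Markov parameter that has uniformly full row rank. Attacks are arbitrary, and their power $P$ is small and measured on the Kalman residual. A detector that relies on a fixed number of auto-correlation lags needs on the order of $P^{-2}h^{-2\kappa}$ samples. The best detector needs $P^{-2}h^{-\min\{2\kappa,3\}}$, so the exponent stops growing at $\kappa=2$. If reports may arrive $d$ steps late, the best exponent is $\min\{2\kappa,4d+3\}$, and no other watermark or controller with comparable state and input variance improves it. We obtain the trade-off for every $\ell$, with an explicit test and explicit attacks.
\end{abstract}

\section{Introduction}
A vehicle that navigates by external measurements must be able to tell whether they are genuine. Dynamic Watermarking does so by adding a private random signal to the control input. A throttle or steering command, however, passes through several integrators before it changes a measured position. Porter et al.\ \cite{source} accommodate this in linear time-varying (LTV) systems by testing at the first lag $\kappa$ at which the input is visible, and they normalize the test by the residual auto-correlation within a window.

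When the sampling period $h$ is short, the trace of the watermark at that lag has size $h^\kappa$. Its later trace is much larger, but by then an attacker who reads the sensors has learned part of it. This paper determines how much of the later trace a detector can use.

\subsection{Attacks on Fast-Sampled Systems}
The response to the watermark is smooth, while sensor noise is not. An attacker can therefore blend each measurement with the previous one. This changes the noise substantially and only delays the response by a fraction of a step. If the network allows $d$ steps of latency, the attacker can also blend in later samples and reproduce the response more accurately. The accuracy is limited because the blend must not amplify the noise. This is the source of the exponent $4d+3$, and it parallels the order barrier of Iserles and Strang for stable difference schemes \cite{iserles}. Our proofs do not use their theorem, and they cover nonlinear attacks.

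\subsection{Attack Detection Guarantees}
Watermarking was introduced against replay attacks in \cite{mo}. Satchidanandan and Kumar \cite{sk} showed for several time-invariant models, including scalar ones with delay, that any attack passing two limit tests has zero power. Our analysis of the test builds on their idea of isolating a variable that the attacker cannot predict. Guarantees against generalized replay attacks are given for general time-invariant systems in \cite{lti} and for LTV systems in \cite{ltv,source}. Finite-sample tests appear in \cite{finite}, and tests for uncertain noise covariances in \cite{robust}.

The closest quantitative work concerns replay attacks on time-invariant systems. Yaghooti et al.\ \cite{yaghooti} show that a fixed-window $\chi^2$ detector loses its power as $h\to0$. Naha et al.\ \cite{naha} compute the divergence available to a CUSUM test at the lag given by the relative degree. Neither optimizes over all detectors and all attacks, and we know of no earlier matching bounds in terms of $h$ and $\kappa$. Our lower bounds borrow two ideas: measuring stealth by relative entropy \cite{bai}, and transforming an innovation linearly while restoring its covariance with independent noise \cite{guo}.

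\subsection{Contributions}
We prove three results under Assumptions \ref{as:fast} and \ref{as:lag}. First, we find the optimal number of samples, up to constants, as a function of the sampling period, the attack power and the window, for each delay and latency. Second, we show that redesigning the watermark cannot beat the best of these rates at comparable cost. Third, we give one family of quadratic tests that attains every rate. Without latency, the rate $h^{-3}$ extends to plants with more sensors than inputs, given a Gramian condition and a slowly varying sensor direction that the input misses in one step.

Section \ref{sec:not} fixes notation and Section \ref{sec:model} the model. Section \ref{sec:main} states the bounds, Section \ref{sec:test} builds the test, and Section \ref{sec:attack} builds the attacks. The appendix contains the proofs.

\section{Notation}\label{sec:not}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max\{x,0\}$. Sequences start at time $0$ and vanish earlier. We set $\partial X_n=X_{n+1}-X_n$ and $X_{(n,m)}=X_n\cdots X_m$, with empty products equal to $I$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the dimensions and on the numbers $\kappa,d,\eta,\epsilon$ introduced below. The period $h$ is always smaller than a suitable constant.

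\section{LTV System and Attack Model}\label{sec:model}
Fix integers $\kappa\ge1$ and $d\ge0$, and consider
\begin{align}
x_{n+1}&=A_nx_n+B_nu_n+w_n,\nonumber\\
\bar y_n&=C_nx_n+z_n,\qquad y_n=\bar y_n+v_n,\nonumber\\
\hat x_{n+1}&=(A_n+L_nC_n)\hat x_n+B_nu_n-L_ny_n,\nonumber\\
u_n&=K_n\hat x_{n-d}+e_n,\label{eq:control}
\end{align}
with $x_n\in\mathbb R^p$, $u_n\in\mathbb R^q$, $y_n\in\mathbb R^r$ and $x_0=\hat x_0=0$. The noises $w_n,z_n$ and the watermark $e_n$ are independent centered Gaussian vectors with covariances $\Sigma_{w,n},\Sigma_{z,n},\Sigma_e$. The \emph{latency} $d$ is the time allowed for a report to arrive. The loop of \cite{source} is the case $d=0$.

An \emph{attack} is any rule making $v_n$ a measurable function of $\bar y_0,\dots,\bar y_{n+d}$ and of a seed independent of $(w,z,e)$. This includes the generalized replay attacks of \cite{source}.

\begin{asmp}\label{as:fast}
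There is a constant $\eta$ such that, for all $n$:
\begin{enumerate}
\item Each of $(A_n-I)/h$, $C_n$, $\Sigma_{w,n}/h^2$, $\Sigma_{z,n}$ satisfies $\|\partial^jX_n\|\le\eta h^j$ for $0\le j\le\kappa$.
\item $B_n/h$, $L_n/h$, $K_n$, $\Sigma_e$ have norm at most $\eta$.
\item $\Sigma_{w,n}/h^2$, $\Sigma_{z,n}$, $\Sigma_e$ are at least $I/\eta$.
\item With no attack, $\E\|x_n\|^2+\E\|\hat x_n\|^2\le\eta h$.
\end{enumerate}
\end{asmp}
\noindent This describes the Euler discretization of a smooth, stabilized plant whose disturbance, sensor noise and watermark have fixed variance per sample.

\begin{asmp}\label{as:lag}
For all $n$, the matrix $C_{n+j}A_{(n+j-1,n+1)}B_n$ is zero for $1\le j<\kappa$. For $j=\kappa$ its $r$th singular value is at least $h^\kappa/\eta$.
\end{asmp}
\noindent State feedback does not change these matrices. For one sensor, the assumption says that the relative degree is uniformly $\kappa$.

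Whatever observer is used for control, the detector can run the Kalman predictor. Starting from $\Sigma_0=0$ and $x^*_0=0$, put
\begin{align*}
V_n&=(C_n\Sigma_nC_n^\T+\Sigma_{z,n})^{-1/2},\\
L^*_n&=-A_n\Sigma_nC_n^\T V_n^2,\qquad F_n=A_n+L_n^*C_n,\\
\Sigma_{n+1}&=F_n\Sigma_nF_n^\T+\Sigma_{w,n}+L_n^*\Sigma_{z,n}L_n^{*\T},\\
x^*_{n+1}&=F_nx_n^*+B_nu_n-L_n^*y_n.
\end{align*}
The \emph{residual} $\rho_n=V_n(y_n-C_nx_n^*)$ has the form $\rho=Wy-\Gamma u$. Here $W$ is causal with a causal inverse, and
\begin{equation}\label{eq:chi}
(\Gamma u)_n=V_nC_n\chi_n,\quad \chi_{n+1}=F_n\chi_n+B_nu_n,
\end{equation}
with $\chi_0=0$. The true innovation $\nu=W\bar y-\Gamma u$ depends only on $(w,z)$ and is standard white Gaussian noise. Thus
\begin{equation}
\rho=\nu+a,\qquad a=Wv.
\end{equation}

As in \cite{sk}, we measure an attack by its distortion $a$. On every horizon $\|a\|\lesssim\|v\|$, and also $\|v\|\lesssim\|a\|$ if
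\begin{equation}\label{eq:stable}
\|A_{(n-1,m)}\|\le\eta\exp(-h(n-m)/\eta),\quad n\ge m
\end{equation}
(Appendix A). Our lower bounds therefore always hold for the power of $v$ as well, and our upper bounds do so under \eqref{eq:stable}. Some such restriction is needed, since an unstable mode can hide a large $v$ behind a small $a$ \cite{fdi}.

\section{Detection Time Bounds}\label{sec:main}
\subsection{Previous Tests}
Take $d=0$ and $L_n=L_n^*$. The limit tests of \cite{source} then average $\rho_ne_{n-\kappa}^\T$ and $\rho_n\rho_n^\T-I$. The normalized window matrix of \cite{source} can also pair residuals up to $\ell$ steps apart. None of these statistics relies on the auto-correlation at longer lags, and we turn this property into a definition.

Fix a horizon $N$. Let $\mathcal O_\ell$ contain the $Nr\times Nr$ matrices $\Omega$ with $\frac12I\preceq\Omega\preceq2I$ whose blocks $\Omega_{ij}$ agree with those of $I$ for $|i-j|\le\ell$. Under $\PP_\Omega$, let $(\rho_n)_{n<N}$ be $\mathcal N(0,\Omega)$ and independent of $e$. Given $e$, the reports and the residuals determine each other recursively, so this specifies the law of the detector's data. The attack-free law is $\PP_I$.

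\begin{df}\label{df:rel}
Fix $0<\epsilon\le1/4$. A possibly randomized test based on $y_0,\dots,y_{N-1}$ and $e$ is \underline{$(P,\ell)$-reliable} if
\begin{enumerate}
\item $\PP_\Omega(\text{alarm})\le\epsilon$ for all $\Omega\in\mathcal O_\ell$, and
\item for every attack on the system of Section \ref{sec:model},
\[\textstyle\PP\big(\text{no alarm and }\sum_{n<N}\|a_n\|^2\ge PN\big)\le\epsilon.\]
\end{enumerate}
\end{df}
\noindent For $\ell=\infty$ the first condition is the ordinary false alarm constraint, so all detectors compete. For finite $\ell$, consider any quadratic form in $(\rho,e)$ that pairs residuals at most $\ell$ steps apart. Under every $\PP_\Omega$ it has its nominal mean and at most four times its nominal variance. It therefore meets the first condition when thresholded at a fixed multiple of its standard deviation. This covers the entries of the two averages above with $\ell=0$, and those of the averaged window matrix with any deterministic normalizing factor.

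\subsection{Optimal Tests}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:fast} and \ref{as:lag} hold. There are positive constants $h_0,P_0,c_-,c_+$ with the following property. Let $h\le h_0$, $0<P\le P_0$, $\ell\in\{0,1,\dots,\infty\}$, and
\begin{equation}\label{eq:R}
R=h^{-2\kappa}\min\{\ell+1,1/h\}^{-(2\kappa-4d-3)_+}.
\end{equation}
No $(P,\ell)$-reliable test exists when $1\le N\le c_-R/P^2$. One exists when $N\ge c_+R/P^2$.
\end{theorem}
\noindent The resulting exponents of $1/h$ are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$\kappa$&1&2&3&4&5\\\hline
$\ell$ fixed, any $d$&2&4&6&8&10\\
$\ell\ge1/h$, $d=0$&2&3&3&3&3\\
$\ell\ge1/h$, $d=1$&2&4&6&7&7
\end{tabular}
\end{center}
Without latency and for $\kappa\ge2$, a window as long as the plant's time scale saves a factor of order $h^{-(2\kappa-3)}$ over any fixed window. No larger saving is possible. Once $2d+1\ge\kappa$, the saving disappears.

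The lower bound for unrestricted detectors does not depend on the design of the watermark.

\begin{theorem}\label{thm:any}
In the setting of Theorem \ref{thm:main}, replace \eqref{eq:control} by any measurable function of $y_0,\dots,y_{n-d-1}$ and of private randomness $e$ with any distribution. Suppose that $\E\|x_n\|^2\le\eta h$ and $\E\|u_n\|^2\le\eta$ for all $n$ when there is no attack. Then no $(P,\infty)$-reliable test exists for $1\le N\le c_-P^{-2}h^{-\min\{2\kappa,4d+3\}}$.
\end{theorem}

\section{Statistical Test}\label{sec:test}
Separating the contributions of $u$ and $y$ to $\hat x$ in \eqref{eq:control} gives
\begin{equation}\label{eq:H}
u=H^{-1}e+\mathcal Jy.
\end{equation}
Here $(\mathcal Jy)_n$ depends only on $y_0,\dots,y_{n-d-1}$, and $(Hu)_n=u_n-K_n\hat x^u_{n-d}$, where $\hat x^u$ is the observer run with $y=0$.

Choose an integer $M$ with $\kappa\le M\le1/h$. For $n\ge M$, let $\mathcal I_n=\{n-M,\dots,n+d\}$. Let $\Gamma^n_j$ and $H^n_j$ be the $j$th block rows of $\Gamma$ and $H$, restricted to the columns in $\mathcal I_n$. Let $\Pi_n$ be the orthogonal projection onto the common kernel of $\Gamma^n_{n+1},\dots,\Gamma^n_{n+d}$, so that $\Pi_n=I$ if $d=0$. Define
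\begin{align}
\cA_n\rho&=\textstyle\Pi_n\sum_{j=n-M}^n(\Gamma^n_j)^\T\rho_j,\nonumber\\
\cB_ne&=\textstyle\Pi_n\sum_{j\in\mathcal I_n}(H^n_j)^\T\Sigma_e^{-1}e_j,\nonumber\\
Z(\rho)&=\sum_{n=M}^{N-1}\big(\|\cA_n\rho\|^2-\|\cA_n\|_F^2-2\langle\cA_n\rho,\cB_ne\rangle\big).\label{eq:Z}
\end{align}
The statistic combines an auto-correlation test with a watermark correlation test. The weights make $\cA_n\nu-\cB_ne$ independent of everything the attacker knows when choosing $v_n$.

Two numbers govern its performance:
\[
g=\sup_{j-m\le M}\|\Gamma_{j,m}\|,\quad
\gamma=\inf_{\substack{n\ge M\\\|t\|=1}}\Big\|\sum_{i=0}^{d}(\Gamma^n_{n+i})^\T t_i\Big\|.
\]

\begin{theorem}\label{thm:test}
Let Assumption \ref{as:fast} hold, let $\Gamma_{j,m}=0$ for $j-m<\kappa$, and let $\gamma>0$ and $N>M+d$. For a large enough constant $c_1$, raise an alarm if
\[\textstyle Z(\rho)>c_1g\sqrt{NM^3}\quad\text{or}\quad\sum_{n\le M+d}\|\rho_n\|^2>c_1M.\]
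Then $\PP_\Omega(\text{alarm})\le\epsilon$ for all $\Omega\in\mathcal O_{M-\kappa}$. Under any attack, with probability at least $1-\epsilon$, either there is an alarm or
\begin{equation}\label{eq:energy}
\textstyle\sum_{n<N}\|a_n\|^2\lesssim\gamma^{-2}\big(g\sqrt{NM^3}+M\big)+M.
\end{equation}
\end{theorem}

\begin{lemma}\label{lem:gg}
Under Assumptions \ref{as:fast} and \ref{as:lag} there is a constant $c_0\in(0,1]$ such that, for $\kappa\le M\le c_0/h$,
\[g\lesssim h^\kappa M^{\kappa-1},\qquad\gamma\gtrsim h^\kappa M^{\kappa-d-1/2}.\]
\end{lemma}

Assumption \ref{as:lag} requires $r\le q$. The next result does not. It shows that one delayed combination of sensors forces the exponent $3$, even if other sensors respond in a single step.

\begin{cor}\label{cor:tall}
Let $d=0$, $\ell=\infty$, $M=\lfloor1/h\rfloor$, and let Assumption \ref{as:fast} hold with $\kappa=1$. In place of Assumption \ref{as:lag}, suppose that $\sum_{m=n-M}^{n-1}\Gamma_{n,m}\Gamma_{n,m}^\T\succeq hI/\eta$ for $n\ge M$, and that there are unit vectors $\vartheta_n$ with $\|\partial\vartheta_n\|\le\eta h$ and $\vartheta_{n+1}^\T C_{n+1}B_n=0$. Then the conclusion of Theorem \ref{thm:main} holds with $R=h^{-3}$.
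\end{cor}

\section{Matching Attacks}\label{sec:attack}
For $f(\omega)=\sum_j\hat f_j\exp(ij\omega)$ with real coefficients, let $T(f)$ be the Toeplitz operator $(T(f)x)_n=\sum_{m\ge0}\hat f_{n-m}x_m$. Write $\theta=1-\exp(i\omega)$ and fix a small $\mu>0$. We define a filter $f$ and a covariance perturbation $\varphi$ in two cases.

\emph{Case I: $\kappa\le2d+1$ or $\ell+1\ge1/h$.} Put
\[f=\mu|\theta|^{2d}\theta,\qquad\varphi=0.\]

\emph{Case II: otherwise.} Put $k=\kappa-2d\ge2$, $J=\ell+d+1$ and $\beta=1/J$. Let $\Phi\ge0$ be the Fej\'er kernel with mean $1$ and maximum $\Phi(0)=4k$. Choose a constant $0<c_2\le1/(8k)$ such that $\Phi\ge2k$ on $[-4\pi kc_2,4\pi kc_2]$, and set $b=c_2\beta$. Put
\begin{align*}
f&=\mu|\theta|^{2d}f_0,\qquad f_0=(\theta+\beta)\Big(\frac{\theta}{\theta+b}\Big)^k,\\
\varphi&=\mu\beta|\theta|^{2d}\big(\Phi(J\omega)-1\big).
\end{align*}
This filter disturbs the watermark less. In exchange it colors the residual, but only at lags beyond the window.

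\begin{lemma}\label{lem:symbol}
In both cases $\hat f_j=0$ for $j<-d$ and $\hat\varphi_j=0$ for $|j|\le\ell$. If $\mu$ is below a suitable constant, then $|\varphi|\le1/2$ and
\begin{equation}\label{eq:pos}
\varphi+2\re f-|f|^2\ge\tfrac\mu2|\theta|^{2d+2}.
\end{equation}
\end{lemma}

Since $T(f)T(f)^\T\preceq T(|f|^2)$, there is a centered Gaussian sequence $\xi$ with covariance $T(\varphi+2\re f)-T(f)T(f)^\T$. The attacker takes $\xi$ as its seed and applies
\begin{equation}\label{eq:attack}
v=W^{-1}\big(\xi-T(f)W\bar y\big).
\end{equation}
This rule looks at most $d$ steps ahead. For $d=0$ in Case I it is a cross-fade with a replay that is one step old:
\[(Wy)_n=(1-\mu)(W\bar y)_n+\mu(W\bar y)_{n-1}+\xi_n.\]

\begin{exmp}
Let $p=\kappa$ and $q=r=1$, let $E$ have ones on the superdiagonal and zeros elsewhere, and take
\begin{gather*}
A_n=(1-2h)I+h\big(1+\tfrac12\sin(nh)\big)E,\\
B_n=h[0\ \cdots\ 0\ 1]^\T,\qquad C_n=[1\ 0\ \cdots\ 0],
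\end{gather*}
with $\Sigma_{w,n}=h^2I$, $\Sigma_{z,n}=\Sigma_e=1$, $K_n=0$ and $L_n=0$. Then $\|A_n\|\le1-h/2$. The first nonzero Markov parameter occurs at lag $\kappa$ and is at least $2^{1-\kappa}h^\kappa$. Both assumptions and \eqref{eq:stable} hold, so every rate in \eqref{eq:R} occurs, with power measured directly on $v$.
\end{exmp}

\section{Conclusion}
For the fast-sampled systems considered here, a fixed auto-correlation window makes each step of input delay cost a factor of order $h^{-2}$ in detection time. A window of order $1/h$ caps the total exponent at $4d+3$, and no test or watermark of comparable cost does better. The constants are not optimized, and the results concern the power of an attack, not the physical damage it causes. The test also requires an accurate model and accurate sensor timing.

\begin{thebibliography}{99}\small
\bibitem{source} M. Porter, S. Dey, A. Joshi, P. Hespanhol, A. Aswani, M. Johnson-Roberson, and R. Vasudevan, ``Detecting deception attacks on autonomous vehicles via linear time-varying dynamic watermarking,'' arXiv:2001.09859, 2020.
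\bibitem{iserles} A. Iserles and G. Strang, ``The optimal accuracy of difference schemes,'' \emph{Trans. Amer. Math. Soc.}, vol. 277, pp. 779--803, 1983.
\bibitem{mo} Y. Mo and B. Sinopoli, ``Secure control against replay attacks,'' in \emph{Proc. Allerton Conf.}, 2009, pp. 911--918.
\bibitem{sk} B. Satchidanandan and P. R. Kumar, ``Dynamic watermarking: Active defense of networked cyber-physical systems,'' \emph{Proc. IEEE}, vol. 105, no. 2, pp. 219--240, 2017.
\bibitem{lti} P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, ``Dynamic watermarking for general LTI systems,'' in \emph{Proc. IEEE CDC}, 2017.
\bibitem{ltv} M. Porter, P. Hespanhol, A. Aswani, M. Johnson-Roberson, and R. Vasudevan, ``Detecting generalized replay attacks via time-varying dynamic watermarking,'' arXiv:1909.08111, 2019.
\bibitem{finite} P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, ``Sensor switching control under attacks detectable by finite sample dynamic watermarking tests,'' arXiv:1909.00014, 2019.
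\bibitem{robust} M. Olfat et al., ``Covariance-robust dynamic watermarking,'' arXiv:2003.13908, 2020.
\bibitem{yaghooti} B. Yaghooti, R. Romagnoli, and B. Sinopoli, ``Physical watermarking for replay attack detection in continuous-time systems,'' arXiv:2103.00790, 2021.
\bibitem{naha} A. Naha, A. Teixeira, A. Ahl\'en, and S. Dey, ``Sequential detection of replay attacks,'' arXiv:2012.10748, 2020.
\bibitem{bai} C.-Z. Bai, F. Pasqualetti, and V. Gupta, ``Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs,'' \emph{Automatica}, vol. 82, 2017.
\bibitem{guo} Z. Guo, D. Shi, K. H. Johansson, and L. Shi, ``Optimal linear cyber-attack on remote state estimation,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 4, no. 1, 2017.
\bibitem{fdi} Y. Mo and B. Sinopoli, ``False data injection attacks in control systems,'' in \emph{First Workshop on Secure Control Systems}, 2010.
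\end{thebibliography}

\appendix
\subsection{Properties of the Kalman Predictor}
\emph{Smoothness.} Call a sequence $j$-slow if $\|\partial^iX_n\|\lesssim h^i$ for $0\le i\le j$. The discrete product rule shows that this property is preserved by shifts, sums and products. It is preserved by uniformly bounded inverses because $\partial(X^{-1})_n=-X_{n+1}^{-1}(\partial X_n)X_n^{-1}$. By the Cauchy integral of the resolvent, it is preserved by inverse square roots of uniformly positive matrices.

With no attack, $x_n^*$ is a conditional mean of $x_n$. Hence $\Sigma_n\preceq\E x_nx_n^\T$, and $Y_n=\Sigma_n/h$ is bounded. With $\dot A=(A-I)/h$ and time indices omitted, the Riccati equation reads
\begin{align*}
\partial Y/h={}&\dot AY+Y\dot A^\T+h\dot AY\dot A^\T+\Sigma_w/h^2\\
&-AYC^\T(hCYC^\T+\Sigma_z)^{-1}CYA^\T.
\end{align*}
If $Y$ is $j$-slow with $j<\kappa$, so is the right side, and $Y$ is $(j+1)$-slow. Thus $Y_n$, $V_n$, $L^*_n/h$ and $(F_n-I)/h$ are $\kappa$-slow, and $V_n^{-1}$ is bounded.

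\emph{Stability.} We have $F_nY_nF_n^\T\preceq Y_{n+1}-hI/\eta$ and $\|F_n\|^2\le1+O(h)$. For small constants $c,c'>0$ it follows that
\[F_n(Y_n+cI)F_n^\T\preceq(1-2c'h)(Y_{n+1}+cI).\]
Consequently
\begin{equation}\label{eq:decay}
\|F_{(n-1,m)}\|\lesssim\exp(-c'h(n-m)).
\end{equation}
In particular $\|\Gamma_{j,m}\|\lesssim h$.

The map $a=Wv$ is $a_n=V_n(v_n-C_n\psi_n)$, where $\psi_0=0$ and
\[\psi_{n+1}=F_n\psi_n-L_n^*v_n=A_n\psi_n-L_n^*V_n^{-1}a_n.\]
Since $\|L_n^*\|\lesssim h$, Young's inequality gives $\|a\|\lesssim\|v\|$, and the reverse bound under \eqref{eq:stable}.

Next,
\[\chi_{n+1}-x_{n+1}=F_n(\chi_n-x_n)+L_n^*C_nx_n-w_n.\]
Use \eqref{eq:decay}, with Minkowski's inequality for the $x_n$ terms and independence for the $w_n$ terms. For any controller with $\E\|x_n\|^2\le\eta h$ for all $n$, this gives
\begin{equation}\label{eq:chibound}
\E\|\chi_n\|^2\lesssim h.
\end{equation}

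\emph{Differences of the response.} Now impose Assumption \ref{as:lag}. In $\Gamma_{n+j,n}=V_{n+j}C_{n+j}F_{(n+j-1,n+1)}B_n$ with $j\le\kappa$, every term containing $L^*$ contains a vanishing Markov parameter. So $\Gamma_{n+j,n}=0$ for $j<\kappa$, and $D_n=h^{-\kappa}\Gamma_{n+\kappa,n}$ has $r$th singular value $\gtrsim1$.

Put $C^0_n=V_nC_n$ and $C^{j+1}_n=(C^j_{n+1}F_n-C^j_n)/h$. By induction $C^j$ is $(\kappa-j)$-slow. For every input $u$, the response $s=\Gamma u$ satisfies
\begin{equation}\label{eq:normal}
\begin{aligned}
\partial^js_n&=h^jC^j_n\chi_n\qquad(0\le j<\kappa),\\
\partial^\kappa s_n&=h^\kappa(C^\kappa_n\chi_n+D_nu_n).
\end{aligned}
\end{equation}
Indeed, differencing the identity for $j$ gives $h^{j+1}C_n^{j+1}\chi_n+h^jC^j_{n+1}B_nu_n$. An impulse at time $n$ identifies the coefficient of $u_n$ as $\Gamma_{n+j+1,n}$. This also shows that $D_n$ is bounded.

\subsection{Upper Bounds}
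\begin{proof}(Theorem \ref{thm:test})
\emph{False alarms.} Stack the maps $\cA_n$ and $\cB_n$ into $\cA$ and $\cB$. We have $\|\cA_n\|_F\lesssim Mg\lesssim1$. On $\mathcal I_n$ the off-diagonal blocks of $H$ are $O(h)$, because $\|A_j+L_jC_j\|\le1+O(h)$ and $M\le1/h$. Hence $\|\cB_n\|\lesssim1$. Each time lies in $O(M)$ windows, so
\[\|\cA\|^2+\|\cB\|^2\lesssim M,\qquad\|\cA\|_F^2\lesssim NM^2g^2.\]
The vector $\cA_n\rho$ involves only $\rho_{n-M+\kappa},\dots,\rho_n$. Thus $Z$ has mean zero under $\PP_\Omega$ for $\Omega\in\mathcal O_{M-\kappa}$, and its variance is
\[\lesssim\|\cA^\T\cA\|_F^2+\|\cA^\T\cB\|_F^2\lesssim NM^3g^2.\]
Let $\tau=c_1g\sqrt{NM^3}$. For large $c_1$, the inequalities of Chebyshev and Markov show that
\begin{equation}\label{eq:good}
\textstyle|Z(\rho)|\le\tau\quad\text{and}\quad\sum_{n\le M+d}\|\rho_n\|^2\le c_1M
\end{equation}
with $\PP_\Omega$-probability at least $1-\epsilon/2$. Under any attack the same is true with $\nu$ in place of $\rho$.

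\emph{The attacker's information.} Put $X_n=\cA_n\nu-\cB_ne$ and $S_n=\cA_na$. Then
\begin{equation}\label{eq:split}
Z(\rho)=Z(\nu)+2\langle X,S\rangle+\|S\|^2.
\end{equation}
Let $\tilde y=\nu+\Gamma H^{-1}e$. By \eqref{eq:H}, $W\bar y=\tilde y+\Gamma\mathcal Jy$, and up to time $n+d$ the last term involves only reports with index below $n$. By induction, $y_0,\dots,y_n$ and $a_0,\dots,a_n$ are functions of $\tilde y_0,\dots,\tilde y_{n+d}$ and the seed. So is $S_n$.

On the other hand, $X_n$ is uncorrelated with these $\tilde y_j$. To see this, take $c$ in the range of $\Pi_n$ and extend it by zero. Then
\[\textstyle c^\T X_n=\sum_{j\le n}(\Gamma c)_j^\T\nu_j-\sum_{j\le n+d}(Hc)_j^\T\Sigma_e^{-1}e_j.\]
For $j\le n+d$, causality of $\Gamma H^{-1}$ gives
\[\E[\tilde y_j\,c^\T X_n]=(\Gamma c)_j\mathbf 1_{j\le n}-(\Gamma c)_j=0,\]
since $(\Gamma c)_j=0$ for $n<j\le n+d$.

\emph{The cross term.} Let $\zeta$ be the standard Gaussian vector $(\nu_j,\Sigma_e^{-1/2}e_j)_{j<N+d}$. Write $X_n=U_n^\T\zeta$ and $U=[U_M\ \cdots\ U_{N-1}]$. Then $\|U\|^2\le c_3M$ for a constant $c_3$. The linear forms $\tilde y_0,\dots,\tilde y_{n+d}$ span an increasing family of subspaces, and the columns of $U_n$ are orthogonal to the $n$th one. Use an orthonormal basis adapted to this family. In it, the $i$th coordinate of $US=\sum_nU_nS_n$ depends only on $\zeta_1,\dots,\zeta_{i-1}$ and the seed. Successive conditioning gives, for $\sigma>0$,
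\[\E\exp\big(-\sigma\langle X,S\rangle-\tfrac12\sigma^2\|US\|^2\big)=1.\]
Take $\sigma=1/(2c_3M)$. With probability at least $1-\epsilon/2$,
\[-2\langle X,S\rangle\le\tfrac12\|S\|^2+4c_3M\log(2/\epsilon).\]
Combine this with \eqref{eq:split} and with \eqref{eq:good} for $\nu$. With probability at least $1-\epsilon$, the absence of an alarm implies
\begin{equation}\label{eq:S}
\textstyle\|S\|^2\lesssim\tau+M,\qquad\sum_{n\le M+d}\|a_n\|^2\le4c_1M.
\end{equation}

\emph{Recovering $a$ from $S$.} The projection $\Pi_n$ subtracts a combination of $(\Gamma^n_{n+1})^\T,\dots,(\Gamma^n_{n+d})^\T$. Hence $S_n=\sum_j(\Gamma^n_j)^\T t_{n,j}$, where $t_{n,j}=a_j$ for $j\le n$ and $t_{n,j}=0$ for $j>n+d$. For $n>M$, let $S'_{n-1}$ be $S_{n-1}$ extended by zero and restricted to $\mathcal I_n$. Then
\[\textstyle S_n-S'_{n-1}=\sum_{j=n}^{n+d}(\Gamma^n_j)^\T(t_{n,j}-t_{n-1,j}),\]
and therefore
\[\textstyle\gamma^2\sum_j\|t_{n,j}-t_{n-1,j}\|^2\le2\|S_n\|^2+2\|S_{n-1}\|^2.\]
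For $M+d<j<N$ we have $a_j=\sum_{n=j-d}^j(t_{n,j}-t_{n-1,j})$. The Cauchy--Schwarz inequality yields
\[\textstyle\sum_{M+d<j<N}\|a_j\|^2\le4(d+1)\gamma^{-2}\|S\|^2.\]
Together with \eqref{eq:S}, this proves \eqref{eq:energy}.
\end{proof}

\begin{proof}(Lemma \ref{lem:gg})
For a unit impulse at time $m$ we have $\|\chi_j\|\lesssim h$. By \eqref{eq:normal}, $\sum_{j=m}^{m+M}\|\partial^\kappa s_j\|\lesssim h^\kappa$. Since $s_m=\dots=s_{m+\kappa-1}=0$, summing $\kappa$ times gives the bound on $g$.

For $\gamma$, fix $n\ge M$, put $m_0=n-M$, and let $t=(t_0,\dots,t_d)$ be arbitrary. By duality it suffices to find $u$ supported in $\mathcal I_n$ such that
\begin{equation}\label{eq:target}
(\Gamma u)_{n+i}=t_i,\qquad\|u\|\lesssim h^{-\kappa}M^{d-\kappa+1/2}\|t\|.
\end{equation}
Consider inputs supported on $[m_0,n+d-\kappa]$. By \eqref{eq:normal}, the map $u\mapsto h^{-\kappa}\partial^\kappa s$ on this interval is $\operatorname{diag}(D_m)$ plus an operator of norm $O(hM)$. If $c_0$ is small, it has a bounded right inverse.

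The polynomial $\pi_0(j)=M^{-\kappa}\prod_{i=0}^{\kappa-1}(j-m_0-i)$ is bounded on $[m_0,n+d]$ and is at least $\kappa!/\kappa^\kappa$ on $[n,n+d]$. Let $\pi_1$ be the vector polynomial of degree at most $d$ with $\pi_1(n+i)=t_i/\pi_0(n+i)$. Lagrange's formula gives $\|\pi_0\pi_1\|\lesssim M^d\|t\|$ on $[m_0,n+d]$. Markov's inequality for polynomial derivatives then gives $\|\partial^\kappa(\pi_0\pi_1)\|\lesssim M^{d-\kappa}\|t\|$ on $[m_0,n+d-\kappa]$.

Use the right inverse to choose $u$ with $\partial^\kappa s=\partial^\kappa(\pi_0\pi_1)$ there. Both $s$ and $\pi_0\pi_1$ vanish at $m_0,\dots,m_0+\kappa-1$, so they agree on $\mathcal I_n$. This proves \eqref{eq:target}.
\end{proof}

\begin{proof}(Theorem \ref{thm:main}, existence)
Put $R_M=h^{-2\kappa}M^{4d+3-2\kappa}$, which is at least $M$. By Lemma \ref{lem:gg}, the right side of \eqref{eq:energy} is $\lesssim\sqrt{NR_M}+R_M$. Choose $M=\kappa$ if $\kappa\le2d+1$, and $M=\min\{\ell+\kappa,\lfloor c_0/h\rfloor\}$ otherwise. Then $\mathcal O_\ell\subseteq\mathcal O_{M-\kappa}$ and $R_M\asymp R$. For $P\le1$ and $N\ge c_+R/P^2$ with $c_+$ large, the energy bound is less than $PN$.
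\end{proof}

\subsection{Lower Bounds}
\begin{proof}(Lemma \ref{lem:symbol})
The factor $|\theta|^{2d}$ has Fourier support in $[-d,d]$. Both $\theta$ and $f_0$ are analytic functions of $\exp(i\omega)$ on the closed unit disc. The Fourier support of $\Phi(J\omega)-1$ consists of nonzero multiples of $J$. This gives the two support claims. Also $|\varphi|\le4^{d+1}k\mu$ in Case II.

Assume $4^d\mu\le1/4$. Since $2\re\theta=|\theta|^2$, inequality \eqref{eq:pos} is immediate in Case I. In Case II, $|\theta/(\theta+b)|\le1$ and $|\theta+\beta|\le|\theta+b|+\beta$, so
\[|f_0-\theta-\beta|\le kb+\frac{k\beta b}{|\theta+b|},\quad\frac{|f_0|^2}4\le\frac{|\theta|^2+\beta}2.\]
Using $2kb\le\beta/4$, the left side of \eqref{eq:pos} is at least
\[\mu|\theta|^{2d}\Big[\frac{|\theta|^2}2+\beta\Big(\Phi(J\omega)+\frac14-\frac{2kb}{|\theta+b|}\Big)\Big].\]
The inner parenthesis is nonnegative if $|\theta|\ge8kb$. Otherwise, for $\omega\in[-\pi,\pi]$, we have $|J\omega|\le\pi J|\theta|/2\le4\pi kc_2$. Then $\Phi(J\omega)\ge2k$, and the parenthesis is again nonnegative.
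\end{proof}

\begin{proof}(Theorem \ref{thm:main}, impossibility)
Apply \eqref{eq:attack} with $\mu=1000P$. All sequence norms below are over times $0,\dots,N-1$. Put
\[\lambda=T(f)\Gamma u,\qquad a^0=\xi-T(f)\nu.\]
Then $a=a^0-\lambda$ and $\rho+\lambda=\nu+a^0$. The Gaussian sequence $\nu+a^0$ is independent of $e$ and has covariance $I+T(\varphi)$. Let $\Omega$ be its covariance on the horizon. By Lemma \ref{lem:symbol}, $\Omega\in\mathcal O_\ell$.

\emph{Divergence.} The term $\lambda_n$ depends on inputs up to time $n+d-1$. It is therefore a fixed function of $e$ and $\rho_0,\dots,\rho_{n-1}$, and we use the same function under $\PP_\Omega$. For given $e$, the triangular map $\rho\mapsto\rho+\lambda$ is a bijection that preserves volume. Under the attacked law $\mathbb Q$, the conditional density of $\rho$ is thus the $\mathcal N(0,\Omega)$ density evaluated at $\rho+\lambda$. Hence
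\[D(\PP_\Omega\|\mathbb Q)=\E_\Omega\big[\rho^\T\Omega^{-1}\lambda+\tfrac12\lambda^\T\Omega^{-1}\lambda\big].\]
Write $\Omega=\Lambda\Lambda^\T$ with $\Lambda$ lower triangular. Given $e$, the sequence $\Lambda^{-1}\rho$ is white under $\PP_\Omega$, and $\Lambda^{-1}\lambda$ is predictable. The first term has mean zero, so
\begin{equation}\label{eq:KL}
D(\PP_\Omega\|\mathbb Q)\le\E_\Omega\|\lambda\|^2.
\end{equation}

\emph{Size of $\lambda$.} We claim that
\begin{equation}\label{eq:leak}
\E_\Omega\|\lambda\|^2\lesssim\mu^2N/R.
\end{equation}
Since $\lambda$ is linear in $(\rho,e)$ and $\Omega\preceq2I$, it suffices to prove this for the attack-free system. There $\E\|u_n\|^2\lesssim1$ and \eqref{eq:chibound} holds. Let $s=\Gamma u$. We use $|\theta|^2=-\exp(-i\omega)\theta^2$ and the identity $T(f_1\theta^j)=T(f_1)T(\theta^j)$. For $j\le\kappa$, the sequence $T(\theta^j)s$ is $(\partial^js_n)_{n\ge0}$ delayed by $j$ steps.

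In Case I, write $f=f_1\theta^j$ with $j=\min\{\kappa,2d+1\}$. Then $|f_1|\lesssim\mu$, and $T(f_1)$ looks at most $d$ steps ahead. By \eqref{eq:normal} and \eqref{eq:chibound},
\[\E\|\partial^js_n\|^2\lesssim h^{\min\{2\kappa,4d+3\}},\]
which gives \eqref{eq:leak}.

In Case II, write $f=f_1\theta^\kappa$. Again $T(f_1)$ looks at most $d$ steps ahead, and $|f_1|\lesssim\mu(|\omega|+\beta)^{1-k}$ on $[-\pi,\pi]$. Since $k\ge2$,
\[\|f_1\|_{L^2}^2\lesssim\mu^2J^{2k-3},\qquad\|f_1\|_{L^\infty}^2\lesssim\mu^2J^{2k-2}.\]
By \eqref{eq:normal}, $h^{-\kappa}\partial^\kappa s_n$ is the sum of $D_ne_n$ and $C_n^\kappa\chi_n+D_nK_n\hat x_{n-d}$. The first part is independent over time, so we bound its contribution with the $L^2$ norm. The second has mean square $O(h)$, and we use the $L^\infty$ norm. This gives
\[\E\|\lambda\|^2\lesssim\mu^2Nh^{2\kappa}J^{2k-3}(1+hJ).\]
Here $hJ\lesssim1$, $J\asymp\ell+1$ and $2k-3=2\kappa-4d-3$, so \eqref{eq:leak} follows.

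\emph{Attack power.} The covariance of $a^0$ is $T(\varphi+2\re f)$. The mean of $|\theta|^{2d+2}$ is at least $2$, so \eqref{eq:pos} gives $\E\|a^0\|^2\ge\mu N$. The ratio $Q=\|a^0\|^2/\E\|a^0\|^2$ is a convex combination of independent $\chi^2_1$ variables. Hence $\E\exp(-\sigma Q)\le(1+2\sigma)^{-1/2}$. Taking $\sigma=125$ gives
\begin{equation}\label{eq:power}
\PP(\|a^0\|^2\le4PN)\le\frac{\exp(1/2)}{\sqrt{251}}<\frac18.
\end{equation}

\emph{Failure of every test.} Suppose that a test meets the first condition of Definition \ref{df:rel}. By \eqref{eq:leak}, $\PP_\Omega(\|\lambda\|^2>PN)\lesssim P/R$, so this probability is at most $1/8$ if $P_0$ is small. If $N\le c_-R/P^2$ with $c_-$ small, then \eqref{eq:KL}, \eqref{eq:leak} and Pinsker's inequality bound the total variation distance between $\PP_\Omega$ and $\mathbb Q$ by $1/8$. Therefore
\[\mathbb Q(\text{no alarm and }\|\lambda\|^2\le PN)\ge3/4-\epsilon.\]
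Now use \eqref{eq:power} and $\|a\|\ge\|a^0\|-\|\lambda\|$. With probability at least $5/8-\epsilon>\epsilon$, there is no alarm and $\|a\|^2\ge PN$. The test is not reliable.
\end{proof}

\begin{proof}(Theorem \ref{thm:any})
Use the attack of Case I, for which $\Omega=I$. The preceding proof used linearity of the controller only to pass from $\PP_I$ to $\PP_\Omega$ and in Case II. Its other steps need only the timing of the controller, the bound $\E\|u_n\|^2\le\eta$, and \eqref{eq:chibound}.
\end{proof}

\begin{proof}(Corollary \ref{cor:tall})
Here $g\lesssim h$ and $\gamma^2\gtrsim h$. Theorem \ref{thm:test} bounds the undetected energy by a constant times $\sqrt{Nh^{-3}}+h^{-2}$, which proves existence.

For impossibility, let $\tilde\vartheta_n=V_n^{-1}\vartheta_n/\|V_n^{-1}\vartheta_n\|$. Apply the attack of Case I only to the scalar component $\tilde\vartheta_n^\T(W\bar y)_n$. Then $\nu+a^0$ is still standard white noise. We have $\tilde\vartheta_n^\T(\Gamma u)_n=\tilde C_n\chi_n$, where $\tilde C_n=\vartheta_n^\T C_n/\|V_n^{-1}\vartheta_n\|$ is $1$-slow and $\tilde C_{n+1}B_n=0$. Thus
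\[\partial(\tilde C\chi)_n=(\tilde C_{n+1}F_n-\tilde C_n)\chi_n\]
has mean square $O(h^3)$ by \eqref{eq:chibound}. This gives \eqref{eq:leak} with $R=h^{-3}$, and the rest of the impossibility proof is unchanged.
\end{proof}
\end{document}
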